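\documentclass{amsart}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[margin=1.3in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ELU}{\mathrm{ELU}}

\begin{document}

\title[Global convergence of Plug-and-Play blind super-resolution]{Plug-and-Play blind super-resolution converges from every starting point for almost every denoising network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An alternating Plug-and-Play method was recently introduced by Cannas et al.\ for the blind super-resolution of MRI images. Its convergence theorem assumes that the iterates are bounded and that the learned regularizer has a globally Lipschitz gradient. The first hypothesis is left unverified, and the second is typically false. We remove both, without changing the regularizer or the algorithm. For feed-forward networks with the usual differentiable activations, the Lipschitz constant is replaced by an explicit finite number, which does not depend on the starting point and is optimal up to an absolute factor on a family of examples. If the output layer is trainable, then for all weights outside a proper algebraic set every run has finite length and converges to a stationary point. After an arbitrarily small random pixelwise perturbation of the network, the rate is almost surely linear. The convergence results come from a general theorem which contains the original one.
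\end{abstract}
\maketitle

\section{Introduction}
The assessment of multiple sclerosis depends on small anatomical details, which the common 1.5 T magnetic resonance scanners resolve poorly. In \cite{Cannas}, such details are enhanced by blind super-resolution. The observation is modelled as $b=S(\theta*x)+\eta\in\R^m$, where $x\in\R^n$ is the sharp image, $\theta\in\R^p$ is an unknown kernel, $S$ is a decimation matrix and $\eta$ is Gaussian noise. We write $\theta*x=\Theta x=X\theta$. The two unknowns are estimated by minimizing
\begin{equation}\label{eq:F}
F(x,\theta)=f(x,\theta)+\phi(x)+\iota_\Omega(\theta),
\end{equation}
where $\iota_\Omega$ is the indicator function of a nonempty closed convex set and, specifically,
\begin{equation}\label{eq:model}
\begin{gathered}
f(x,\theta)=\tfrac12\|S(\theta*x)-b\|^2,\qquad \phi(x)=\tfrac\lambda2\|x-N(x)\|^2,\\
\Omega=\{\theta\in\R^p:\ 0\le\theta\le M,\ \textstyle\sum_i\theta_i=1\}.
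\end{gathered}
\end{equation}
Here $\lambda>0$, $M\ge1/p$, and $N$ is a pretrained denoising network \cite{Hurault22,Zhang}.

The method of \cite{Cannas} alternates a forward-reflected-backward step in $x$, having steplength $\alpha_x$ and reflection parameter $\rho$, with a projected gradient step in $\theta$. By \cite[Theorem 3.5]{Cannas}, the iterates converge to a stationary point provided that they are bounded, a merit function satisfies the Kurdyka--\L ojasiewicz (KL) inequality, and $\nabla\phi$ is globally Lipschitz continuous with a constant $L_\phi$ such that
\begin{equation}\label{eq:old}
L_\phi(\alpha_x+\rho)<1/2 .
\end{equation}
Two of these hypotheses stand between the theorem and the model \eqref{eq:model}. Boundedness is not evident, since $f(\cdot,\theta)$ is not coercive and $N$ is trained to leave clean images nearly unchanged. Moreover, the Hessian of $\phi$ contains the second derivatives of $N$ multiplied by the unbounded vector $x-N(x)$. As a result $L_\phi=+\infty$ in general, contrary to \cite[Remark 3.1]{Cannas}; see Remark \ref{rem:infinite}.

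\textit{Contributions.} We prove convergence of the same algorithm without these two hypotheses.
\begin{itemize}
\item[\textit{(i)}] For the general problem \eqref{eq:F}, under a radial growth condition, a Lipschitz estimate is only needed at the points of one sublevel set of $\phi$, even if the algorithm starts far outside this set. The resulting Theorem \ref{thm:general} contains \cite[Theorem 3.5]{Cannas}.
\item[\textit{(ii)}] For the model \eqref{eq:model}, $L_\phi$ is replaced by the explicit finite constant $L_*$ in \eqref{eq:Lstar}. If the output layer of $N$ is trainable, then for all weights outside a proper algebraic set the algorithm converges from every starting point, with no assumption on the iterates (Theorem \ref{thm:main}). This also holds for every ELU or SoftPlus network with floating-point weights, once its output is multiplied by $1-2^{-j}$ with any integer $j\ge2$.
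\item[\textit{(iii)}] For almost every observation, and almost every pixelwise gain and offset added to the network, the convergence is linear from every starting point (Theorem \ref{thm:linear}).
\item[\textit{(iv)}] Examples show that $L_*$ has the correct order, that in general no steplength rule independent of $b$ ensures convergence, and that some weights must be excluded.
\end{itemize}

\textit{Related works.} The regularizer $\phi$ comes from \cite{Hurault22}. The convergence theory given there also assumes a Lipschitz gradient and bounded iterates, and \cite[Appendix D]{Hurault22} enforces boundedness with an additional penalty. The block-coordinate methods of \cite{Porta} keep the global Lipschitz assumption. More recently, the potential has been modified to obtain global smoothness and coercivity \cite{Hurault26}, and convergence has been secured through the design of the architecture \cite{Pritchard}. We are not aware of a result for the unmodified potential that avoids both hypotheses, even in the non-blind case with $\rho=0$, which our theorems include.

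\noindent For general objectives, a gradient that is only locally Lipschitz is handled by backtracking \cite{JKM,JiaWang}, or by a constant steplength that depends on the starting point \cite{Josz,Li}. The $x$-update considered here has no backtracking, and one steplength serves all starting points. The forward-reflected-backward step is due to \cite{MT}. When $L_\phi<+\infty$ and $\rho=\alpha_x$, our steplength bound reduces to $\alpha_x<1/(3L_\phi)$, which is known for a single block \cite{WTOW}.

\noindent Several ideas in the proofs are borrowed. Bounding the average of the objective until a phase of monotone descent begins is the strategy used in \cite{Wu,Cai} for gradient descent on the logistic loss. An approximate Euler identity for networks, with respect to the weights rather than the input, is used in \cite{Cai}. The KL argument follows \cite{AB,ABS} and, for the line search, \cite{Bonettini,Cannas}. Theorem \ref{thm:linear} is in the spirit of the genericity results of \cite{DIL}.

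\textit{Contents.} Section \ref{sec:2} describes the networks and the properties of the regularizer. Section \ref{sec:3} recalls the algorithm and proves the convergence results. Section \ref{sec:4} contains the examples, and Section \ref{sec:5} the conclusions.

\section{The considered model}\label{sec:2}
We call a map $A$ between Euclidean spaces \emph{admissible} if it is subanalytic and of class $C^1$, its Jacobian $J_A$ is bounded and Lipschitz continuous, and
\[
\kappa(A):=\sup_x\|J_A(x)x-A(x)\|<+\infty .
\]
A continuous map is subanalytic exactly when its restriction to each ball is definable in the o-minimal structure $\R_{\rm an}$ \cite{vdDM}. Affine maps are admissible, and so are the activations ELU, SoftPlus, GELU, SiLU and $\tanh$. Layer normalization with a positive stabilizing constant, followed by any real-analytic map such as an attention block, is admissible and bounded.

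Admissibility is preserved by sums and concatenations. It is also preserved by compositions, since
\[
J_{A\circ B}(x)x-A(B(x))=J_A(B(x))\big[J_B(x)x-B(x)\big]+\big[J_A(B(x))B(x)-A(B(x))\big]
\]
gives $\kappa(A\circ B)\le\kappa(B)\sup\|J_A\|+\kappa(A)$. The derivative of $t\mapsto A(tx)/t$ has norm at most $\kappa(A)/t^2$. Hence the limit $A^\infty(x)=\lim_{t\to+\infty}A(tx)/t$ exists, is Lipschitz continuous and positively homogeneous, and
\begin{equation}\label{eq:recession}
\|A(x)-A^\infty(x)\|\le\kappa(A),\qquad (A\circ B)^\infty=A^\infty\circ B^\infty .
\end{equation}

By a \emph{network} we mean a map $N:\R^n\to\R^n$ of the form
\begin{equation}\label{eq:net}
\begin{gathered}
h_0=x,\qquad h_j=A_j\big(W_j(h_0,\dots,h_{j-1})+c_j\big),\quad j=1,\dots,l,\\
N(x)=W_{l+1}(h_0,\dots,h_l)+c_{l+1},
\end{gathered}
\end{equation}
where the $W_j$ are matrices acting on the stacked vectors, and each $A_j$ is either an admissible scalar function applied componentwise or a bounded admissible map. Convolutions, resampling and skip connections are all allowed. In particular, \eqref{eq:net} covers the differentiable DRUNet employed in \cite{Cannas,Hurault22}, whose noise level enters as a bias.

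The residual $R(x)=x-N(x)$ is admissible. We put
\[
\ell_1=\sup_x\|J_R(x)\|,\qquad \ell_2=\sup_{x\ne y}\frac{\|J_R(x)-J_R(y)\|}{\|x-y\|},\qquad\kappa=\kappa(R).
\]
These numbers can be bounded layer by layer. The constant that will replace $L_\phi$ is
\begin{equation}\label{eq:Lstar}
L_*=2\lambda\ell_1^2+5\ell_2\sqrt{\lambda\|b\|^2+\lambda^2\kappa^2}.
\end{equation}

\begin{lemma}\label{lem:est}
Let $f,\phi$ be given by \eqref{eq:model} and \eqref{eq:net}. For all $x,y\in\R^n$ and $\theta\in\R^p$,
\begin{align}
\|\nabla\phi(x)-\nabla\phi(y)\|&\le\big(\lambda\ell_1^2+\ell_2\sqrt{2\lambda\phi(x)}\big)\|x-y\|,\label{eq:e1}\\
\|\nabla\phi(x)\|^2&\le2\lambda\ell_1^2\phi(x),\label{eq:e2}\\
x^T\nabla\phi(x)&\ge\lambda\|R(x)\|^2-\lambda\kappa\|R(x)\|\ge\phi(x)-\tfrac\lambda2\kappa^2,\label{eq:e3}\\
x^T\nabla_xf(x,\theta)&\ge f(x,\theta)-\tfrac12\|b\|^2.\label{eq:e4}
\end{align}
\end{lemma}
\begin{proof}
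We have $\nabla\phi=\lambda J_R^TR$ and $\lambda\|R\|=\sqrt{2\lambda\phi}$, whence \eqref{eq:e2}. Inequality \eqref{eq:e1} follows from
\[
\nabla\phi(x)-\nabla\phi(y)=\lambda\big(J_R(x)-J_R(y)\big)^TR(x)+\lambda J_R(y)^T\big(R(x)-R(y)\big).
\]
Next, $x^T\nabla\phi(x)=\lambda\|R(x)\|^2+\lambda R(x)^T(J_R(x)x-R(x))$, which gives \eqref{eq:e3}. Finally, \eqref{eq:e4} is the gradient inequality for the convex function $f(\cdot,\theta)$ between $x$ and $0$.
\end{proof}

Boundedness of the iterates will come from the condition
\begin{equation}\label{eq:nofix}
N^\infty(x)\ne x,\quad\forall\ x\ne0 .
\end{equation}
It is hard to test on a given network, but the next lemma shows that it rarely fails.

\begin{lemma}\label{lem:coercive}
If \eqref{eq:nofix} holds, there is $\delta>0$ such that $\|R(x)\|\ge\delta\|x\|-\kappa$ for all $x$, so that $F$ is coercive. Moreover, the following hold for any values of the biases.
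\begin{itemize}
\item[(i)] Let the entries of $W_1,\dots,W_{l+1}$ be polynomials in a weight vector $\omega$, with $W_{l+1}=0$ at $\omega=0$. Then \eqref{eq:nofix} holds for all $\omega$ outside the zero set of a nonzero polynomial.
\item[(ii)] For any network $N$, the network $tN$ satisfies \eqref{eq:nofix} for all but finitely many $t\in\R$. The network $x\mapsto N(x)+\diag(\mu)x$ satisfies it for almost every $\mu\in\R^n$.
\item[(iii)] If the entries of the $W_j$ and the asymptotic slopes of the activations are dyadic rationals, then $(1-2^{-j})N$ satisfies \eqref{eq:nofix} for every integer $j\ge2$.
\end{itemize}
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:recession}, with $\delta=\min_{\|x\|=1}\|x-N^\infty(x)\|$, and from the compactness of $\Omega$.

If $A_j$ is bounded, then $A_j^\infty=0$. Otherwise $A_j^\infty$ multiplies each component by one of two asymptotic slopes, according to its sign. In \eqref{eq:net}, delete the biases, replace the bounded $A_j$ by $0$, and replace the others by diagonal matrices of asymptotic slopes in all possible ways. This yields a finite family $\mathcal P$ of $n\times n$ matrices and, by \eqref{eq:recession}, $N^\infty(x)\in\{Px:P\in\mathcal P\}$ for every $x$. Thus \eqref{eq:nofix} holds as soon as
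\[
\prod_{P\in\mathcal P}\det(I-P)\ne0 .
\]
In case (i), this product is a polynomial in $\omega$ with value $1$ at $\omega=0$. In case (ii), $\det(I-tP)$ and $\det(I-P-\diag(\mu))$ are nonzero polynomials in $t$ and $\mu$, respectively. In case (iii), take an integer $r\ge0$ such that $2^rP$ has integer entries. If $\det(I-(1-2^{-j})P)=0$, then $2^{r+j}/(2^j-1)$ is an eigenvalue of $2^rP$. A rational root of a monic integer polynomial is an integer, whereas $2^j-1\ge3$ is odd. This is a contradiction.
\end{proof}

Item (i) allows shared weights and fixed internal skip connections. It applies to DRUNet, which ends with a trainable convolution. Item (iii) applies to any ELU or SoftPlus network stored in binary floating point, the slopes being $0$ and $1$.

\begin{remark}\label{rem:infinite}
In contrast, a finite $L_\phi$ is exceptional. Suppose that $\|x-tN(x)\|^2$ has a globally Lipschitz gradient for two distinct nonzero values of $t$. By a linear combination, so does $Q(x)=x^TN(x)$, and thus $C\|x\|^2\pm Q(x)$ are both convex for some $C$. This property passes to the limit $x^TN^\infty(x)$ of $Q(rx)/r^2$ as $r\to+\infty$, which is therefore differentiable. Now, if the Jacobian of $N^\infty$ jumps by $uv^T$ across an open piece of the hyperplane $v^\perp$, the gradient of $x^TN^\infty(x)$ jumps by $(u^Tx)v$. So a single jump with $u$ and $v$ linearly independent forces $L_\phi=+\infty$ for all the networks $tN$, $t\ne0$, with at most one exception.
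\end{remark}

\section{The considered approach}\label{sec:3}
The method of \cite{Cannas} is restated as Algorithm \ref{alg:1}. As usual, $\prox_h(y)$ denotes the set of minimizers of $h+\frac12\|\cdot-y\|^2$.

\begin{algorithm}
\raggedright
Input: $x_{-1},x_0\in\R^n$, $\theta_0\in\Omega$, $\alpha_x,\alpha_\theta>0$, $\rho\ge0$, $\nu,\gamma\in(0,1)$.\\
{\sc For} $k=0,1,\dots$
\begin{itemize}
\item[] {\sc Step 1.1.} $y_k=x_k+\rho(\nabla\phi(x_{k-1})-\nabla\phi(x_k))$.
\item[] {\sc Step 1.2.} $x_{k+1}\in\prox_{\alpha_xf(\cdot,\theta_k)}(y_k-\alpha_x\nabla\phi(x_k))$.
\item[] {\sc Step 2.1.} $\hat\theta_k=\proj_\Omega(\theta_k-\alpha_\theta\nabla_\theta f(x_{k+1},\theta_k))$ and $d_k=\hat\theta_k-\theta_k$.
\item[] {\sc Step 2.2.} Take the largest $\lambda_k\in\{1,\gamma,\gamma^2,\dots\}$ such that
\[
f(x_{k+1},\theta_k+\lambda_kd_k)\le f(x_{k+1},\theta_k)+\nu\lambda_k\nabla_\theta f(x_{k+1},\theta_k)^Td_k .
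\]
\item[] {\sc Step 2.3.} $\theta_{k+1}=\hat\theta_k$ if $f(x_{k+1},\hat\theta_k)<f(x_{k+1},\theta_k+\lambda_kd_k)$, and $\theta_{k+1}=\theta_k+\lambda_kd_k$ otherwise.
\end{itemize}
\caption{The alternating method of \cite{Cannas}}\label{alg:1}
\end{algorithm}

We split a run into two phases. While $\phi(x_k)$ is large, the steplength may be far too long for the local curvature, and no descent can be expected. In this phase we control the distance from the origin instead, which forces a visit to a fixed sublevel set. From then on, a merit function decreases and keeps the iterates in that set.

\subsection{Convergence properties}
We first study the general problem \eqref{eq:F}, with $\Omega$ any nonempty closed convex set.

\begin{assumption}\label{ass:1}\
\begin{itemize}
\item[\textit{(i)}] The function $f$ has a locally Lipschitz gradient, and the set in {\sc Step 1.2} is always nonempty.
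\item[\textit{(ii)}] The function $\phi$ is of class $C^1$, and there are $T\in(0,+\infty]$ and $L\ge0$ such that
\[
\|\nabla\phi(x)-\nabla\phi(y)\|\le L\|x-y\|\quad\text{whenever }\phi(x)\le T,\ y\in\R^n .
\]
\item[\textit{(iii)}] If $T<+\infty$, then $f,\phi\ge0$ and there are $\Lambda,B_f,B_\phi\ge0$, with $B:=B_f+B_\phi<T/18$, such that on $\R^n\times\Omega$
\[
x^T\nabla_xf\ge f-B_f,\qquad x^T\nabla\phi\ge\phi-B_\phi,\qquad\|\nabla\phi\|^2\le2\Lambda\phi .
\]
If $T=+\infty$, nothing is required and we set $\Lambda=0$.
\item[\textit{(iv)}] The parameters satisfy $L(\alpha_x+2\rho)<1$ and $2\Lambda(\alpha_x+\rho)^2\le\alpha_x$.
\end{itemize}
\end{assumption}

For $z=(x,\theta)\in\R^n\times\Omega$ we have $\partial F(z)=\nabla(f+\phi)(z)+\{0\}\times\partial\iota_\Omega(\theta)$, and $z$ is stationary if $0\in\partial F(z)$. Throughout the analysis we write
\begin{gather*}
z_k=(x_k,\theta_k),\qquad w_k=(x_{k+1},\theta_k),\qquad\hat z_k=(x_{k+1},\hat\theta_k),\qquad g_k=\nabla\phi(x_k),\\
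s_k=\|x_{k+1}-x_k\|,\qquad\Delta_k=\|y_k-x_k\|=\rho\|g_k-g_{k-1}\|,\qquad\beta=1-L\alpha_x .
\end{gather*}
Note that $\beta>2\rho L$. The optimality condition of {\sc Step 1.2} is
\begin{equation}\label{eq:opt}
x_{k+1}+\alpha_x\nabla_xf(w_k)=y_k-\alpha_xg_k .
\end{equation}
The variational inequality of the projection gives $\nabla_\theta f(w_k)^Td_k\le-\|d_k\|^2/\alpha_\theta$. Hence the line search terminates, and
\begin{equation}\label{eq:armijo}
f(z_{k+1})\le f(w_k)-\frac{\nu\lambda_k}{\alpha_\theta}\|d_k\|^2,\qquad f(z_{k+1})\le f(\hat z_k).
\end{equation}
The two phases are governed, respectively, by
\[
E_k=\|x_k+\rho g_{k-1}\|^2+\alpha_x\rho\|g_{k-1}\|^2\qquad\text{and}\qquad H_k=F(z_k)+\frac{\Delta_k^2}{\alpha_x\beta}.
\]
We begin with the second one.

\begin{lemma}\label{lem:descent}
Let Assumption \ref{ass:1} hold. There is $\delta>0$ such that, whenever $H_k\le T$, we have $\|g_{k+1}-g_k\|\le Ls_k$ and
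\begin{equation}\label{eq:descent}
H_{k+1}\le H_k-\delta(s_k^2+\Delta_k^2)-\frac{\nu\lambda_k}{\alpha_\theta}\|d_k\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
We have $\phi(x_k)\le T$: this is trivial if $T=+\infty$, and follows from $f\ge0$ otherwise. Assumption \ref{ass:1}(ii) at $x=x_k$ gives $\|g_{k+1}-g_k\|\le Ls_k$ and, by integration along the segment,
\[
\phi(x_{k+1})\le\phi(x_k)+g_k^T(x_{k+1}-x_k)+\frac L2s_k^2 .
\]
Comparing $x_{k+1}$ with $x_k$ in the proximal subproblem, we get
\[
f(w_k)+g_k^T(x_{k+1}-x_k)\le f(z_k)+\frac{\|x_k-y_k\|^2-\|x_{k+1}-y_k\|^2}{2\alpha_x}\le f(z_k)-\frac{s_k^2}{2\alpha_x}+\frac{s_k\Delta_k}{\alpha_x}.
\]
The sum of these two inequalities is
\[
F(w_k)\le F(z_k)-\frac{\beta s_k^2}{2\alpha_x}+\frac{s_k\Delta_k}{\alpha_x}
=H_k-\frac1{\alpha_x\beta}\Big[\Big(\Delta_k-\frac\beta2s_k\Big)^2+\frac{\beta^2}4s_k^2\Big].
\]
By \eqref{eq:armijo} and $\Delta_{k+1}\le\rho Ls_k$, it follows that
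\[
H_{k+1}\le H_k-\frac1{\alpha_x\beta}\Big[\Big(\Delta_k-\frac\beta2s_k\Big)^2+\Big(\frac{\beta^2}4-\rho^2L^2\Big)s_k^2\Big]-\frac{\nu\lambda_k}{\alpha_\theta}\|d_k\|^2 .
\]
Since $\beta>2\rho L$, the bracket is a positive definite quadratic form in $(s_k,\Delta_k)$.
\end{proof}

The next inequality needs neither a Lipschitz estimate nor a condition on the parameters.

\begin{lemma}\label{lem:energy}
If $f$ and $\phi$ are of class $C^1$, then for all $k\ge0$
\begin{equation}\label{eq:energy}
E_{k+1}\le E_k-2\alpha_x\big(x_{k+1}^T\nabla_xf(w_k)+x_k^Tg_k\big)+(\alpha_x+\rho)^2\|g_k\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Set $\tilde x_k=x_k+\rho g_{k-1}$ and $a_k=\alpha_x\nabla_xf(w_k)$. Then \eqref{eq:opt} reads $\tilde x_{k+1}+a_k=\tilde x_k-\alpha_xg_k$. The squared norms of the two sides satisfy
\begin{align*}
\|\tilde x_{k+1}+a_k\|^2&=\|\tilde x_{k+1}\|^2+2a_k^Tx_{k+1}+\|a_k+\rho g_k\|^2-\rho^2\|g_k\|^2\\
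&\ge\|\tilde x_{k+1}\|^2+2a_k^Tx_{k+1}-\rho^2\|g_k\|^2,\\
\|\tilde x_k-\alpha_xg_k\|^2&=\|\tilde x_k\|^2-2\alpha_xx_k^Tg_k-2\alpha_x\rho g_{k-1}^Tg_k+\alpha_x^2\|g_k\|^2\\
&\le E_k-2\alpha_xx_k^Tg_k+(\alpha_x^2+\alpha_x\rho)\|g_k\|^2 .
\end{align*}
We combine them and add $\alpha_x\rho\|g_k\|^2$ to both sides.
\end{proof}

We can now show that the descent phase is always reached.

\begin{lemma}\label{lem:entry}
Let Assumption \ref{ass:1} hold. For every starting point there is $k_0$ such that $H_k\le T$, and hence \eqref{eq:descent} holds, for all $k\ge k_0$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:descent} it suffices to find one index with $H_k\le T$, and we may suppose $T<+\infty$. Assumption \ref{ass:1}(iii)--(iv) gives $(\alpha_x+\rho)^2\|g_k\|^2\le\alpha_x\phi(x_k)$. Inserting this and the two radial inequalities into \eqref{eq:energy}, and using $f(z_{k+1})\le f(w_k)$, we obtain
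\[
E_{k+1}\le E_k-\alpha_x\big(2f(z_{k+1})+\phi(x_k)-2B\big).
\]
As $E_k\ge0$, summation yields
\begin{equation}\label{eq:average}
\sum_{k=0}^K\big(2f(z_{k+1})+\phi(x_k)\big)\le2B(K+1)+\frac{E_0}{\alpha_x}.
\end{equation}

We claim that $\Lambda\rho^2\le\alpha_x\beta$. If $\beta\ge1/2$, this follows from $2\Lambda\rho^2\le\alpha_x$. If $\beta<1/2$, then $L\alpha_x>1/2$, so that $\alpha_x\beta\ge2\rho L\alpha_x\ge\rho$. Since $(\alpha_x+\rho)^2\ge4\alpha_x\rho$ implies $\Lambda\rho\le1/8$, the claim holds in this case too. Consequently,
\[
\frac{\Delta_k^2}{\alpha_x\beta}\le\frac{2\rho^2}{\alpha_x\beta}\big(\|g_k\|^2+\|g_{k-1}\|^2\big)\le4\phi(x_k)+4\phi(x_{k-1}),
\]
and so $H_k\le f(z_k)+5\phi(x_k)+4\phi(x_{k-1})$. Together with \eqref{eq:average}, this gives
\[
\frac1K\sum_{k=1}^KH_k\le18B+\frac{18B+9E_0/\alpha_x}{K}.
\]
The right-hand side is smaller than $T$ for large $K$.
\end{proof}

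Recall that $F$ satisfies the KL inequality at $z_*$ if there are $\upsilon>0$ and a continuous concave function $\xi$ on $[0,\upsilon)$, of class $C^1$ on $(0,\upsilon)$, with $\xi(0)=0$ and $\xi'>0$, such that
\begin{equation}\label{eq:KL}
\xi'(F(z)-F(z_*))\operatorname{dist}(0,\partial F(z))\ge1
\end{equation}
for all $z$ near $z_*$ with $0<F(z)-F(z_*)<\upsilon$. It holds with exponent $\vartheta$ if $\xi$ is a multiple of $t^{1-\vartheta}$.

\begin{theorem}\label{thm:general}
Let Assumption \ref{ass:1} hold, and run Algorithm \ref{alg:1} from any starting point. Then $F(z_k)\le T$ for all large $k$, and every limit point $z_*$ of $\{z_k\}$ is stationary. If $F$ satisfies the KL inequality at $z_*$, then
\[
\sum_k\|z_{k+1}-z_k\|<+\infty\qquad\text{and}\qquad z_k\to z_* .
\]
If the exponent is $1/2$, then $\|z_k-z_*\|=O(q^k)$ for some $q<1$. If it is $\vartheta\in(1/2,1)$, then $\|z_k-z_*\|=O(k^{-(1-\vartheta)/(2\vartheta-1)})$.
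\end{theorem}
\begin{proof}
The first claim follows from Lemma \ref{lem:entry}, as $F(z_k)\le H_k$. Let $z_*$ be a limit point. For $k\ge k_0$ the sequence $H_k$ is nonincreasing, and it is bounded below along a subsequence. Hence it converges and $D_k:=H_k-H_{k+1}\to0$. By \eqref{eq:descent}, $s_k\to0$ and $\Delta_k\to0$. Therefore $e_k:=H_k-F(z_*)$ decreases to $0$.

We now consider large indices $k$ with $\|z_k-z_*\|<1$, and denote by $C$ constants independent of $k$. Since $\|d_k\|\le\alpha_\theta\|\nabla_\theta f(w_k)\|$, the segments $[w_k,\hat z_k]$ lie in a fixed ball, on which $\nabla f$ has a Lipschitz constant $L_f>0$. By the descent lemma, {\sc Step 2.2} accepts any trial value not exceeding $2(1-\nu)/(L_f\alpha_\theta)$. Thus $\lambda_k$ is bounded away from zero, and \eqref{eq:descent} gives
\begin{equation}\label{eq:steps}
s_k+\Delta_k+\|d_k\|\le C\sqrt{D_k}.
\end{equation}
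By \eqref{eq:opt} and {\sc Step 2.1}, the vector
\[
v_k=\nabla f(\hat z_k)-\nabla f(w_k)+\Big(g_{k+1}-g_k+\frac{y_k-x_{k+1}}{\alpha_x},\ -\frac{d_k}{\alpha_\theta}\Big)
\]
belongs to $\partial F(\hat z_k)$. By Lemma \ref{lem:descent} and \eqref{eq:steps},
\begin{equation}\label{eq:subgrad}
\|v_k\|+\|\hat z_k-z_k\|+\|z_{k+1}-z_k\|\le C\sqrt{D_k}.
\end{equation}
The graph of $\partial F$ is closed, so $z_*$ is stationary. Moreover, the second inequality in \eqref{eq:armijo} and $\Delta_{k+1}\le\rho Ls_k$ provide $C_1>0$ such that
\[
F(\hat z_k)-F(z_*)\ge F(z_{k+1})-F(z_*)=e_k-D_k-\frac{\Delta_{k+1}^2}{\alpha_x\beta}\ge e_k-C_1D_k .
\]

Assume the KL inequality at $z_*$. Choose $\varepsilon\in(0,1)$ such that the ball with centre $z_*$ and radius $2\varepsilon$ lies in the neighbourhood of \eqref{eq:KL}, and $F<F(z_*)+\upsilon$ at its feasible points. Let $k$ be large, with $\|z_k-z_*\|<\varepsilon$ and $e_k>0$. Then $\hat z_k$ is in this ball. Either $2C_1D_k\ge e_k$, or $F(\hat z_k)-F(z_*)\ge e_k/2$. In the latter case, \eqref{eq:KL} and the concavity of $\xi$ give $\xi'(e_k/2)\|v_k\|\ge1$. In both cases
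\begin{equation}\label{eq:key}
\psi(e_k)\sqrt{D_k}\ge1,\qquad\text{where }\psi(t)=C\big(t^{-1/2}+\xi'(t/2)\big).
\end{equation}
The function $\psi$ is nonincreasing and integrable near $0$. By \eqref{eq:subgrad} and \eqref{eq:key},
\begin{equation}\label{eq:length}
\|z_{k+1}-z_k\|\le C_2D_k\psi(e_k)\le C_2\int_{e_{k+1}}^{e_k}\psi(t)\,dt .
\end{equation}
If $e_k=0$, then $D_k=0$ and $z_{k+1}=z_k$, so the outer inequality still holds.

Pick a large index $k_1$ with $\|z_{k_1}-z_*\|+C_2\int_0^{e_{k_1}}\psi<\varepsilon$. By induction, \eqref{eq:length} shows that $\|z_k-z_*\|<\varepsilon$ for all $k\ge k_1$. Hence the sequence has finite length, it converges to $z_*$, and $\|z_k-z_*\|\le C_2\int_0^{e_k}\psi$.

With exponent $\vartheta\in[1/2,1)$ we have $\psi(t)\le Ct^{-\vartheta}$ near $0$. For large $k$, this gives $\|z_k-z_*\|\le Ce_k^{1-\vartheta}$ and $e_k-e_{k+1}\ge e_k^{2\vartheta}/C$. If $\vartheta=1/2$, then $e_k$ decays geometrically. Otherwise, as long as $e_{k+1}>0$, convexity gives $e_{k+1}^{1-2\vartheta}-e_k^{1-2\vartheta}\ge(2\vartheta-1)/C$, whence $e_k=O(k^{-1/(2\vartheta-1)})$.
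\end{proof}

\begin{remark}
The case $T=+\infty$ contains \cite[Theorem 3.5]{Cannas}. Indeed, \eqref{eq:old} implies Assumption \ref{ass:1}(iv) with $L=L_\phi$, and a bounded sequence has a limit point. Furthermore, the KL inequality assumed there for $F(x,\theta)+\|x-y\|^2/(4\alpha_x)$ reduces to \eqref{eq:KL} on the set $y=x$.
\end{remark}

\subsection{Convergence for the blind super-resolution model}
We come to the main result. Its hypotheses involve neither the iterates nor the starting point.

\begin{theorem}\label{thm:main}
Consider the model \eqref{eq:model}, with any $b\in\R^m$ and any network \eqref{eq:net}. Let $\alpha_\theta>0$ and $\nu,\gamma\in(0,1)$ be arbitrary, and suppose that
\begin{equation}\label{eq:new}
L_*(\alpha_x+2\rho)<1,\qquad2\lambda\ell_1^2(\alpha_x+\rho)^2\le\alpha_x .
\end{equation}
\begin{itemize}
\item[(i)] For every starting point, either $\|x_k\|\to+\infty$, or $\{z_k\}$ has finite length and converges to a stationary point $z_*$, with $\|z_k-z_*\|=O(k^{-\tau})$ for some $\tau>0$.
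\item[(ii)] If $F$ is coercive, the second alternative holds for every starting point. In particular, this is the case for all weights outside a proper algebraic set in the setting of Lemma \ref{lem:coercive}(i), and for the networks provided by Lemma \ref{lem:coercive}(ii)--(iii).
\end{itemize}
\end{theorem}
\begin{proof}
Put $\Lambda=\lambda\ell_1^2$, $B_f=\|b\|^2/2$, $B_\phi=\lambda\kappa^2/2$ and $L(T)=\lambda\ell_1^2+\ell_2\sqrt{2\lambda T}$. Since $L(25B)\le L_*$, there is $T>25B$ with $L(T)(\alpha_x+2\rho)<1$. By Lemma \ref{lem:est} and \eqref{eq:new}, Assumption \ref{ass:1} holds with $L=L(T)$.

A subanalytic function with closed domain, continuous on that domain, satisfies the KL inequality with some exponent in $[0,1)$ at each stationary point \cite[Theorem 3.1]{BDL}. This applies to $F$, and the exponent may be increased to at least $1/2$. If $\|x_k\|\not\to+\infty$, then $\{z_k\}$ has a limit point because $\Omega$ is compact, and Theorem \ref{thm:general} proves (i). If $F$ is coercive, the eventual bound $F(z_k)\le T$ excludes the first alternative.
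\end{proof}

\begin{remark}
Suppose that $\rho\le\alpha_x$, as in the methods of \cite{Hurault22,MT} and in the experiments of \cite{Cannas}. Then both inequalities in \eqref{eq:new} follow from
\begin{equation}\label{eq:simple}
L_*(\alpha_x+\rho)<1/2,
\end{equation}
which is \eqref{eq:old} with $L_*$ in place of $L_\phi$. Note also that the excluded weights do not depend on $b$, $\lambda$, $\Omega$ or the noise level, and that $L_*$ does not blow up as the weights approach them.
\end{remark}

Boundedness alone holds in a larger range of parameters, which is independent of $b$, $\kappa$ and $\ell_2$.

\begin{proposition}\label{prop:bounded}
For the model \eqref{eq:model}, assume \eqref{eq:nofix} and $\lambda\ell_1^2(\alpha_x+\rho)^2<2\alpha_x$. There are $C>0$ and $q\in(0,1)$ such that every run satisfies
\[
\|x_k\|^2\le C+Cq^k\big(\|x_0\|^2+\|x_{-1}\|^2\big),\quad\forall\ k\ge0 .
\]
\end{proposition}
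\begin{proof}
Let $r_k=\|R(x_k)\|$. By \eqref{eq:energy} and \eqref{eq:e2}--\eqref{eq:e4},
\[
E_{k+1}\le E_k-\lambda\big(2\alpha_x-\lambda\ell_1^2(\alpha_x+\rho)^2\big)r_k^2+2\alpha_x\lambda\kappa r_k+\alpha_x\|b\|^2\le E_k-2\delta r_k^2+C_1
\]
for suitable $\delta,C_1>0$. Set $G_k=E_k+\delta r_{k-1}^2$, so that $G_{k+1}\le G_k-\delta(r_k^2+r_{k-1}^2)+C_1$. By Lemma \ref{lem:coercive} and \eqref{eq:e2}, $G_k\le C_2(1+r_k^2+r_{k-1}^2)$ for some $C_2>\delta$. Hence
\[
G_{k+1}\le(1-\delta/C_2)G_k+C_1+\delta .
\]
It remains to note that $\|x_k\|^2\le C(1+G_{k+1})$ by Lemma \ref{lem:coercive}, and that $G_0\le C(1+\|x_0\|^2+\|x_{-1}\|^2)$.
\end{proof}

For the values $\alpha_x=1.34$, $\rho=0.5$ and $\lambda\le0.15$ used in \cite{Cannas}, the inequality in Proposition \ref{prop:bounded} holds whenever $\ell_1\le2.29$.

\subsection{Linear convergence}
We now add a pixelwise gain $\mu\in\R^n$ and offset $c\in\R^n$ to a given network:
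\[
N_{\mu,c}(x)=N(x)+\diag(\mu)x+c .
\]
This is again of the form \eqref{eq:net}. We also require the image to be large compared with the kernel, in the sense that
\begin{equation}\label{eq:rank}
x\mapsto S(\theta'*x)\ \text{ has rank at least $2p$, for every }\theta'\in\R^p\setminus\{0\}.
\end{equation}
Condition \eqref{eq:rank} holds if the kernel window lies inside the image for at least $2p$ of the sampled pixels, that is, $338$ pixels for a $13\times13$ kernel. Indeed, the corresponding rows are distinct translates of one nonzero array. Their lexicographically first nonzero entries occupy distinct positions, so they are linearly independent.

\begin{theorem}\label{thm:linear}
Fix a network $N$, $\lambda$ and $\Omega$, and assume \eqref{eq:rank}. For almost every $\pi=(\mu,c,b)\in\R^{2n+m}$, the model \eqref{eq:model} with network $N_{\mu,c}$ has finitely many stationary points. Moreover, whenever \eqref{eq:new} holds for this model, Algorithm \ref{alg:1} converges from every starting point to one of them, with $\|z_k-z_*\|=O(q^k)$ for some $q<1$.
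\end{theorem}
\begin{proof}
Here $R(x)=x-N_{\mu,c}(x)$. For $\zeta=(x,u)\in\R^{n+p}$, put $\theta=\proj_\Omega(u)$ and consider the normal map \cite{Robinson}
\[
\Psi(\zeta,\pi)=\begin{pmatrix}\Theta^TS^T(S\Theta x-b)+\lambda J_R(x)^TR(x)\\[2pt] X^TS^T(SX\theta-b)+u-\theta\end{pmatrix}.
\]
Then $\partial F(x,\theta)=\{\Psi((x,u),\pi):\proj_\Omega(u)=\theta\}$. We claim that, for almost every $\pi$, the map $\Psi(\cdot,\pi)$ is of class $C^1$ near each of its zeros, with invertible Jacobian there.

It suffices to prove the claim for $\zeta$ in a fixed open ball, where $\Psi$ is definable in $\R_{\rm an}$. We use the following standard facts \cite{vdDM}. The dimension of a definable family is at most that of its base plus the largest dimension of a fibre. Projections do not increase dimension, and definable sets of less than full dimension are Lebesgue null. Finally, a definable map is $C^1$ outside a closed definable set of less than full dimension. Let $\Sigma$ be such a set for $\zeta\mapsto(J_N(x),\proj_\Omega(u))$, so that $\Psi$ is $C^1$ for $\zeta\notin\Sigma$.

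Let $\mathcal X$ be the set of $x$ for which $SX$ is not injective. It is the projection of $\{(\theta',x):\|\theta'\|=1,\ S(\theta'*x)=0\}$, so \eqref{eq:rank} gives
\[
\dim\mathcal X\le(p-1)+(n-2p)=n-p-1 .
\]
For fixed $\zeta$, we use $(\mu,r,b)$ with $r=R(x)$ as affine coordinates for $\pi$. In these coordinates
\[
J_R^TR=(I-J_N(x))^Tr-\diag(\mu)r .
\]
Fix $Z\subseteq\{1,\dots,n\}$, and consider the parameters for which $\Psi(\zeta,\pi)=0$ and $\{i:r_i=0\}=Z$. For $i\notin Z$, the $i$-th equation determines $\mu_i$ from $(r,b)$. Hence these parameters are determined by $(\mu_Z,r_{Z^c},b)$, and they form a set of dimension at most $n+m$. If $x\notin\mathcal X$, the last $p$ equations are independent affine conditions on $b$, and the bound becomes $n+m-p$. If we also require the principal submatrix $(J_R)_{ZZ}$ to be singular, it becomes $n+m-p-1$, because the determinant is a nonzero polynomial in $\mu_Z$. (For $Z=\emptyset$ this last case does not occur.)

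Now let $\zeta$ vary. We obtain the following bounds on the dimension of three sets of zeros $(\zeta,\pi)$:
\[
\begin{array}{ll}
x\in\mathcal X: & (n-p-1)+p+(n+m),\\
x\notin\mathcal X,\ \zeta\in\Sigma: & (n+p-1)+(n+m-p),\\
x\notin\mathcal X,\ (J_R)_{ZZ}\text{ singular}:\quad & (n+p)+(n+m-p-1).
\end{array}
\]
Each bound equals $2n+m-1$. So almost every $\pi$ has no zero of these kinds.

At any other zero, $D_\pi\Psi$ is surjective. To see this, let $(h,\theta')$ be orthogonal to its range. Differentiating $(h,\theta')^T\Psi$ with respect to $\mu$, $r$ and $b$ gives, respectively,
\[
h_ir_i=0\ \ \forall\, i,\qquad J_Rh=0,\qquad S\Theta h+SX\theta'=0 .
\]
The first relation gives $h_{Z^c}=0$, the second then gives $h_Z=0$, and the third gives $\theta'=0$.

The zeros at which $\zeta\notin\Sigma$ and $D_\pi\Psi$ is surjective form a $C^1$ manifold of dimension $2n+m$. By Sard's theorem for $C^1$ maps between manifolds of equal dimension, almost every $\pi$ is a regular value of the projection $(\zeta,\pi)\mapsto\pi$ on this manifold. For such $\pi$, no nonzero tangent vector has the form $(\dot\zeta,0)$, so $D_\zeta\Psi$ is invertible. This proves the claim.

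Fix $\pi$ as in the claim and such that $F$ is coercive, which excludes another null set by Lemma \ref{lem:coercive}(ii). Let $z_*$ be stationary, and put $\zeta_*=(x_*,\theta_*-\nabla_\theta f(z_*))$. If $z$ is near $z_*$ and $v=(v_x,v_\theta)\in\partial F(z)$ is small, then $v=\Psi(\zeta,\pi)$, where $\zeta=(x,\theta+v_\theta-\nabla_\theta f(z))$ is near $\zeta_*$. Therefore
\begin{equation}\label{eq:eb}
\|z-z_*\|\le\|\zeta-\zeta_*\|\le C\|v\| .
\end{equation}
The local Lipschitz continuity of $\nabla(f+\phi)$ and the convexity of $\Omega$ now give
\[
F(z)-F(z_*)\le v^T(z-z_*)+C\|z-z_*\|^2\le C'\|v\|^2 .
\]
If $v$ is not small, the same bound holds near $z_*$ by continuity. Hence the KL exponent at $z_*$ is $1/2$, and the convergence statement follows from Theorems \ref{thm:general} and \ref{thm:main}.

Finally, stationary points are isolated by \eqref{eq:eb}. They form a closed set, on which $F\le(\|b\|^2+\lambda\kappa^2)/2$ by \eqref{eq:e3}--\eqref{eq:e4}. By coercivity, they are finite in number.
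\end{proof}

The Gaussian noise already gives $b$ a density. Thus Theorem \ref{thm:linear} holds with probability one if $(\mu,c)$ is drawn independently and uniformly from a ball of arbitrarily small radius.

\section{Examples}\label{sec:4}
We test the hypotheses of Theorem \ref{thm:main} on the smallest instance of \eqref{eq:model}. The image $x=(x^{(1)},\dots,x^{(4)})$ has $2\times2$ pixels, $Sx=x^{(1)}$, $p=1$, $\Omega=\{1\}$ and $\lambda=1$. Recall that $\ELU(t)=t$ for $t\ge0$ and $\ELU(t)=e^t-1$ for $t<0$.

\medskip
\paragraph{\textit{The size of $L_*$}} For $a>0$ and $b,c\ge0$, define
\[
\chi(t)=\frac{\ELU(at)+\ELU(-at)}a=|t|+\frac{e^{-a|t|}-1}a,\qquad N(x)=-\big(\chi(x^{(2)})+c,\,0,\,0,\,0\big).
\]
Condition \eqref{eq:nofix} holds, since $N^\infty(x)=-(|x^{(2)}|,0,0,0)$. On the plane $x^{(2)}=0$, the second derivative of $\phi$ in $x^{(2)}$ equals $1+a(x^{(1)}+c)$, so $L_\phi=+\infty$.

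\begin{proposition}\label{prop:cycle}
For this model, if $26/L_*<\alpha_x+2\rho\le1$, then Algorithm \ref{alg:1} has a nonconstant orbit of period two.
\end{proposition}
\begin{proof}
We have $|\chi'|\le1$, $\max|\chi''|=a$ and $0\le t\chi'(t)-\chi(t)\le1/a$. Thus $\ell_1\le2$, $\ell_2=a$, $\kappa\le c+1/a$, and
\[
L_*\le13+5a(b+c)\le13\big(1+a(b+c)/2\big).
\]
For $t>0$, set
\[
r(t)=\frac{b+c+\chi(t)}2,\qquad\Gamma(t)=1+\frac{r(t)\chi'(t)}t,\qquad x_k=\big(b-r(t),(-1)^kt,0,0\big),\quad k\ge-1 .
\]
Then $g_k=(r(t),(-1)^kt\Gamma(t),0,0)$ and $\nabla_xf(w_k)=(-r(t),0,0,0)$. Equation \eqref{eq:opt}, which characterizes {\sc Step 1.2} by convexity, therefore reduces to $(\alpha_x+2\rho)\Gamma(t)=2$. Now
\[
\lim_{t\to0^+}\Gamma(t)=1+\frac{a(b+c)}2\ge\frac{L_*}{13}>\frac2{\alpha_x+2\rho}>\frac32=\lim_{t\to+\infty}\Gamma(t),
\]
so a solution $t>0$ exists by continuity.
\end{proof}

Comparison with \eqref{eq:simple} shows that, on this family, the dependence of $L_*$ on $\ell_2$, $\kappa$ and $\|b\|$ is correct up to an absolute factor. Moreover, $L_*\ge5ab$. Hence, for a fixed network, any parameters with $\alpha_x+2\rho\le1$ produce a bounded nonconvergent run once $b$ is large. No finite constant depending only on $\phi$ can therefore play the role of $L_\phi$ in \eqref{eq:old}.

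\medskip
\paragraph{\textit{The exceptional weights}} Let
\[
N(x)=\big(0,\ x^{(2)}-\ELU(x^{(2)})-1,\ 0,\ 0\big).
\]
The partial derivative of $F$ in $x^{(2)}$ is $(\ELU(x^{(2)})+1)\ELU'(x^{(2)})>0$, so there is no stationary point. By Theorem \ref{thm:main}(i), under \eqref{eq:new} every run satisfies $\|x_k\|\to+\infty$. Thus convergence cannot be extended from almost all weights to all weights.

\section{Conclusions}\label{sec:5}
The alternating Plug-and-Play method of \cite{Cannas} needs neither a globally Lipschitz regularizer gradient nor an assumption of bounded iterates. Both can be replaced by the approximate homogeneity of the denoising network. This gives convergence from every starting point for almost all weights, under an explicit steplength bound, and a linear rate after a generic pixelwise perturbation.

Layerwise estimates of $L_*$ are likely to be pessimistic for deep networks, and we do not claim that the parameters tuned in \cite{Cannas} satisfy \eqref{eq:new}. Sharper computable bounds would therefore be useful. We also leave open whether the limit is almost surely a local minimizer.

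\end{document}
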